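# The Limits of Acceleration by I.I.D. Stepsizes: Dimensions One, Two, and Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altschuler and Parrilo showed that i.i.d. Arcsine stepsizes reduce the iteration complexity of Gradient Descent from $\kappa$ to $\kappa^{1/2}$ on univariate, and hence separable, strongly convex functions. They asked whether separability can be removed. We answer this negatively for every law of nonnegative stepsizes, in the smallest possible dimension. In the plane, every i.i.d. schedule needs $\kappa^{1/2+\delta}$ iterations, for an absolute $\delta>0$. In dimension three, every i.i.d. schedule needs $\kappa^{1-o(1)}$ iterations, so no polynomial acceleration remains. More precisely, any law that polynomially accelerates quadratics diverges almost surely on some convex piecewise quadratic function of three variables.

## 1 Introduction

Consider minimizing a smooth, strongly convex function $f:\mathbb R^d\to\mathbb R$ by Gradient Descent (GD),
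$$x_{t+1}=x_t-\alpha_t\nabla f(x_t),\qquad t=0,1,2,\dots$$
With a constant stepsize, each digit of accuracy costs $\Theta(\kappa)$ iterations, where $\kappa$ is the condition number. This paper is about the following question:

> *In a given dimension, how much can be gained by drawing the stepsizes independently from a well-chosen law?*

**The separable case.** For quadratics, inverse stepsizes drawn from the Arcsine law reproduce the $\Theta(\sqrt\kappa)$ complexity of Young's Chebyshev schedule [7, 11, 13]. Altschuler and Parrilo [1] proved that the same almost-sure rate holds for all univariate strongly convex functions. It therefore holds for all functions that are separable in some orthonormal basis.

**Beyond separability?** They asked whether the Arcsine schedule accelerates on general convex functions, and whether non-i.i.d. stepsizes have a provable benefit [1, §6]. Their rate concerns a fixed function on a fixed space, as the number of iterations tends to infinity. The usual lower-bound constructions do not address this regime, because their dimension grows with the number of iterations. In fixed dimension, the few available directions must be reused forever.

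### 1.1 Contribution

Let $\mathcal F_{d,\kappa}$ be the class of $1$-smooth, $\kappa^{-1}$-strongly convex functions on $\mathbb R^d$. Throughout, the stepsizes are i.i.d. from a law $\mu$ on $[0,\infty)$. The law may depend on $\kappa$ and $d$, and may have atoms or unbounded support.

**Definition 1.1 (Speedup).** $S_d(\kappa)$ is the supremum of the numbers $S$ for which some law $\mu$ guarantees
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}\le e^{-S/\kappa}\quad\text{almost surely} \tag{1.1}$$
for every $f\in\mathcal F_{d,\kappa}$ and every $x_0$.

Constant stepsizes give a speedup of about $2$. By [1], $S_1(\kappa)=(2+o(1))\sqrt\kappa$. Our main result is that in dimension three the speedup is smaller than every power of $\kappa$.

**Theorem 1.2 (No polynomial acceleration in dimension three).** *There is an absolute constant $C_*$ such that the following holds for all large $\kappa$, with*
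$$\varepsilon:=C_*\frac{\log\log\log\kappa}{\log\log\kappa}.$$
*Suppose $\mu$ satisfies (1.1) with $S=\kappa^{\varepsilon}$ on the quadratics in $\mathcal F_{1,\kappa}$. Then there is a piecewise quadratic $f\in\mathcal F_{3,\kappa}$ on which, from every $x_0\ne x^*$,*
$$\limsup_{n\to\infty}\|x_n-x^*\|^{1/n}>1\quad\text{almost surely.} \tag{1.2}$$
*In particular, $S_d(\kappa)\le\kappa^{\varepsilon}=\kappa^{o(1)}$ for every $d\ge3$.*

Full acceleration is lost one dimension earlier.

**Theorem 1.3 (No full acceleration in the plane).** *There is an absolute $\delta>0$ such that the following holds for all large $\kappa$. Suppose $\mu$ satisfies (1.1) with $S=\kappa^{1/2-\delta}$ on the quadratics in $\mathcal F_{1,\kappa}$. Then there is $f\in\mathcal F_{2,\kappa}$ on which (1.2) holds from every $x_0\neq x^*$. The condition number of $f$ itself is at most $1.01$. In particular, $S_2(\kappa)\le\kappa^{1/2-\delta}$.*

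| Stepsizes \ Dimension | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Constant | $\Theta(\kappa)$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |
| Silver [2] | $O(\kappa^{0.787})$ | $O(\kappa^{0.787})$ | $O(\kappa^{0.787})$ |
| Best i.i.d. law | $\Theta(\kappa^{1/2})$ [1] | $\Omega(\kappa^{1/2+\delta})$ (**Theorem 1.3**) | $\kappa^{1-o(1)}$ (**Theorem 1.2**) |

*Table 1. Asymptotic number of iterations per digit of accuracy.*

### 1.2 Discussion

**The role of separability.** Both theorems apply to the Arcsine law, and replacing it by another law does not help. The theorem of [1] thus fails once the one-dimensional summands of a separable function are allowed to be two-dimensional.

**The benefit of dependence.** In $\mathbb R^3$, the silver schedule beats every i.i.d. schedule by a power of $\kappa$. Sampling the silver stepsizes with replacement preserves their rate on quadratics, so by Theorem 1.2 it causes divergence. The same holds for any periodic schedule with a polynomial speedup. Their order is essential.

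**Relation with other work.** Ma and Chen [10] showed that predetermined schedules cannot fully accelerate. Liu and Ye [9] and Jeong and Hong [6] then established that the silver exponent is optimal among such schedules. Those bounds are for deterministic schedules in unrestricted dimension. Divilkovskiy [4] and Grimmer, Shu and Wang [5] beat the silver exponent with structured random schedules; see also [3]. Theorem 1.2 shows that i.i.d. sampling cannot replace that structure, even in $\mathbb R^3$.

**Techniques.** Turning long steps against the algorithm by making them overshoot is the idea behind [10]. Our excursion estimate is a version of the moment argument for random products associated with Cramér and Kesten [8]. The planar proof builds on the potential-theoretic viewpoint of [1], and its first step is a near-equality case of Wiman's minimum-modulus theorem (see [12] for background). The new ingredients are the two hard functions and the mechanisms by which they sustain growth.

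**Scope.** The constants are not optimized, and the bounds concern very large $\kappa$. The hard functions have Lipschitz gradients but are not twice differentiable at the minimizer. We do not treat negative or dependent stepsizes.

### 1.3 Organization

§2 explains the ideas informally. §3 proves Theorem 1.2, and §4 proves Theorem 1.3. §5 lists open questions. One lemma is proved in the appendix.

## 2 Conceptual overview: divergence by random stepsizes

This section is heuristic and is not used in the proofs. As a model, let $\mathbb P(\alpha>s)\approx s^{-\gamma}$ for $1\le s\le\kappa$, with $\frac12\le\gamma<1$. The speedup on quadratics is then about $\kappa^{1-\gamma}$. The Arcsine law has $\gamma=\frac12$.

### 2.1 The plane: complex curvature

Identify $\mathbb R^2$ with $\mathbb C$ and put $x^*=0$. A step multiplies $x$ by $1-\alpha\zeta$, where $\zeta=\nabla f(x)/x$. In dimension one $\zeta$ is real, and the Arcsine law makes $\mathbb E\log|1-\alpha\zeta|$ constant and slightly negative. Off the real axis, this expectation increases linearly in $|\operatorname{Im}\zeta|$. So we look for a function whose gradient is often slightly non-radial.

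The gradient must be radial somewhere on every circle. However, long steps frequently send the iterate to the opposite ray. It suffices that the gradient never be radial on two opposite rays.

### 2.2 Dimension three: many small excursions

For $\gamma$ near $1$, typical behavior is strongly contracting, and we must use rare events. On a univariate quadratic, the iterate grows by a factor $N$ before decaying with probability about $N^{-p}$, where $\mathbb E|1-\alpha\lambda|^p=1$. In the model, $p=2\gamma-1$.

**Issue 1: obtaining enough attempts.** Send GD zigzagging down a corridor of length $1$ and width $1/N$ with stiff quadratic walls. Every long step throws the iterate into a wall and starts an excursion. About $N^{\gamma}$ such steps occur during one crossing. The expected number of excursions of size $1$ is therefore
$$N^{\gamma}\cdot N^{-(2\gamma-1)}=N^{1-\gamma},$$
which is large for every $\gamma<1$. Convexity permits the zigzag if each leg is much flatter than the previous one. This limits $N$ to a power of $\log\kappa$, and explains the form of $\varepsilon$.

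**Issue 2: reusing the corridor.** We take the cone over this planar picture, so that the function is homogeneous. A large excursion hits an outer wall, which pushes the iterate along the axis of the cone. This increases the norm, and in projective coordinates it also returns the iterate to an earlier part of the corridor. The process then repeats.

## 3 Proof of main result

We write $c,C$ for positive absolute constants that may change from line to line. The condition number is always assumed to be sufficiently large.

### 3.1 Consequences of acceleration on quadratics

Define
$$T(s):=\mathbb P(\alpha>s),\qquad H(s):=\mathbb E\min(\alpha,s),\qquad h(s):=H(s)/s .$$
Then $H$ is nondecreasing, $h$ is nonincreasing, and $T\le h$.

Suppose (1.1) holds on quadratics. For almost every $\lambda$, the negative part of $\log|1-\alpha\lambda|$ is integrable. The strong law therefore gives $\mathbb E\log_+\alpha<\infty$ and
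$$P(\lambda):=\mathbb E\log|1-\alpha\lambda|\le-S/\kappa\qquad\text{for }\lambda\in[\kappa^{-1},1]. \tag{3.1}$$

**Lemma 3.1 (Tail bounds).** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that (3.1) implies $H(\kappa)\ge S/C_0$ and, whenever $2\le s\le ts\le\kappa$,*
$$\mathbb E\log_+(\alpha/s)\le C_0h(s),\qquad h(ts)\le C_0t^{-c_0}h(s).$$

*Proof.* Considering $u\le\frac14$, $\frac14\le u\le4$ and $u\ge4$ separately shows that
$$\int_1^2\log|1-uv|\,dv\ge\log_+u-C\min(u,1).$$
Averaging (3.1) over $\lambda\in[1/s,2/s]$ thus gives $\mathbb E\log_+(\alpha/s)+S/\kappa\le Ch(s)$. This proves the first two claims. It also yields
$$h(ts)\le T(\sqrt t\,s)+t^{-1/2}h(\sqrt t\,s)\le\Big(\frac{C}{\log t}+t^{-1/2}\Big)h(s).$$
The last factor is at most $\frac12$ for a large absolute $t$. Iterating proves the third claim. ∎

For the rest of §3, let $S=\kappa^\varepsilon$. Let $B\ge100$ be an absolute constant. It is fixed in §3.3 in terms of $c_0$ and $C_0$ only. Put
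$$Q:=(\log\kappa)^{1/4},\qquad\Lambda:=e^{Q},\qquad\theta:=\frac{\varepsilon}{20B},\qquad\xi(a):=\max\{1-6a,\ a/3-1,\ 0\}.$$
Note that $\theta\to0$, that $\theta^{-1}\le\log\log\kappa$, and that $\log Q\le\theta^{-2}$.

The next lemma is the counterpart, for an arbitrary law, of the inequality $2\gamma-1<\gamma$. It is proved in Appendix A.

**Lemma 3.2 (Choice of scales).** *If $C_*$ is large enough in terms of $B$, then there are an integer $N\in[\sqrt Q,Q]$, a number $\Gamma\ge1/N$, and scales*
$$\Lambda/B\le s_0<s_1<\dots<s_{J+1}\le\kappa,\qquad J:=17N,\qquad s_{i+1}\ge\Lambda s_i,$$
*with the following properties.*

1. *$T(Bs_i)\ge\theta h(s_i)$ for $0\le i\le J+1$.*
2. *$h(Ns_j)\le\Gamma h(s_j)$ for $1\le j\le J$.*
3. *With probability at least $\Gamma\theta^{-12}$, the products $\prod_{t<n}\xi(\alpha_t/s_0)$ reach $N$ before falling below $\frac12$.*

### 3.2 The hard function

Write points as $X=(x,y,z)$. Let $\mathcal W$ consist of four *outer walls* and two *inner walls*:
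$$(-10,\pm1,0),\quad(-10,0,\pm1)\qquad\text{and}\qquad(-4/N,0,\pm1).$$
For $1\le j\le J$, define the *ramp* $v_j$ and its residual $r_j$ by
$$v_j:=\big(t_j,\,-1,\,\tfrac12(-1)^j\big),\qquad t_j:=-12+j/N,\qquad r_j:=\langle v_j,X\rangle .$$
All these vectors have norm between $1$ and $13$, and $t_J=5$. For a number $\rho\in[1,2]$ chosen below, let
$$f(X):=\frac\rho2\Bigg[\sum_{v\in\mathcal W}\frac{\langle v,X\rangle_+^2}{s_0}+\sum_{j=1}^J\frac{\langle v_j,X\rangle_+^2}{s_j}+\frac{\|X\|^2}{s_{J+1}}\Bigg].$$
Then $f\in\mathcal F_{3,\kappa}$, its minimizer is $0$, and GD commutes with positive scaling.

**Levels.** A wall or ramp $v$ is *active* if $\langle v,X\rangle>0$. The *level* of $X\ne0$ is $0$ if some wall is active. Otherwise it is the least index of an active ramp, or $J+1$ if there is none.

At level $i\le J$, put $a:=\rho\alpha/s_i$. A step then has the form
$$X'=X-a(g+e),\qquad\|e\|\le\Lambda^{-3/4}\|X\|, \tag{3.2}$$
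where $g=\sum_{v\in\mathcal W}\langle v,X\rangle_+v$ if $i=0$, and $g=r_iv_i$ otherwise. We call $-ag$ the *main displacement*. At level $0$ its components satisfy
$$\Delta x\ge0,\qquad|\Delta y|\le\Delta x/10,\qquad|\Delta z|\le N\Delta x/4. \tag{3.3}$$

**Lemma 3.3 (Small displacements do not lower the level).** *Suppose $x>0$ and $\rho\alpha\le s_{J+1}$.*

(a) *At level $j\in[1,J]$ we have $r_j\le2x/N$ and $r_j'\le(1-a)r_j$. If moreover $\|X'-X\|\le x/(100N)$, the new level is at least $j$.*

(b) *At level $0$, suppose that all wall residuals are at most $x/N$, that $a\ge1$, and that $\|X'-X\|\le x/(100N)$. Then the new level is at least $1$.*

*Proof.* In both cases $|y|\le(10+1/N)x$ and $|z|\le5x/N$. Call $v$ *tight* if $\langle v,X\rangle\ge-x/(7N)$. Only tight vectors can be active after a displacement of at most $x/(100N)$. At most two walls are tight, namely one inner wall and one of $(-10,\pm1,0)$. These have positive inner product.

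Suppose some ramp is active, and let $j$ be the least such index. Then $j>5$ and $t_j=y/x+O(1/N)$. Since $r_{j-2}\le0$, we get $r_j\le2x/N$.

Let $v$ be a tight wall, or a tight ramp of index at most $j$. We claim that $\langle v,v_i\rangle\ge\frac14$ for each active $i\in\{j,j+1,j+2\}$.

- If $v=v_k$, then $t_k=t_i+O(1/N)$, so $\langle v,v_i\rangle\ge t_kt_i+\frac34\ge\frac12$.
- If $v=(-10,-1,0)$, then $t_i=-10+O(1/N)$, and the claim is clear. The other outer walls are not tight when a ramp is active.
- If $v=(-4/N,0,1)$, then $z>3x/N$. An odd active $i$ would give $r_{i-3}=r_i-3x/N+z>0$, contradicting the minimality of $j$. So $i$ is even, and $\langle v,v_i\rangle=\frac12-O(1/N)$. The other inner wall is symmetric.

If $j+2\le J$, then $r_{j+2}\ge2x/N$. By the separation of scales, this ramp outweighs all later ramps together. Hence
$$\Big\langle v,\sum_{i>j}(r_i)_+v_i/s_i\Big\rangle\ge0 .$$
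So for every such $v$, whether or not a ramp is active,
$$\langle v,X'\rangle\le(1-\rho\alpha/s_{J+1})\langle v,X\rangle-a\|v\|^2\langle v,X\rangle_+ .$$
Both parts follow. ∎

**Rounds.** A *round* starting at level $i$ lasts until the level changes or a step $\alpha>Bs_i$ has been taken. We use three facts.

**(R1)** A round has at most $1/(\theta h(s_i))$ steps in expectation, with a geometric tail. This follows from Lemma 3.2(1).

**(R2)** Call a round *regular* if its stepsizes sum to at most $\sqrt\Lambda\,s_i$. For $i\le J$, Wald's identity and Lemma 3.1 bound the probability of irregularity by
$$\frac{h(\sqrt\Lambda s_i)}{\theta h(s_i)}\le\Lambda^{-c_0/3}.$$

**(R3)** Say that a *prompt jump* occurs if the stepsizes preceding the next $\alpha>Bs_i$ sum to at most $10^{-5}s_i$. This has probability at least $c\theta$. Indeed, $n$ stepsizes sum to more than $10^{-5}s_i$ with probability at most $10^5nh(s_i)$. Summing over $0\le n\le10^{-5}/(2h(s_i))$ gives the lower bound $cT(Bs_i)/h(s_i)$.

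**Choice of $\rho$.** The role of $\rho$ is to prevent a step from landing very near the minimizer. Let $\ell:=\log_+(\|X\|/\|X'\|)$ be the *loss* of a step.

**Lemma 3.4 (Losses are small).** *There is $\rho\in[1,2]$ such that, at every point of every level $i$,*
$$\mathbb E(\ell-40\log N)_+\le N^{-16}h(s_i),\qquad\mathbb E\ell\le Ch(s_i)\log N .$$
*Moreover, $\ell$ is bounded by a function of $\alpha$ that has an exponential moment.*

*Proof.* We have $\nabla f(X)=\rho AX$, where the symmetric matrix $A$ depends only on the active set. Since $J+6$ planes through the origin determine $O(J^2)$ sign patterns, these matrices have $O(J^2)$ eigenvalues $\lambda$ in total. Put $D(\alpha):=\min_\lambda|1-\rho\alpha\lambda|$, so that $\ell\le\log_+(1/D)$.

The integral $\int_1^2|1-\rho u|^{-1/2}d\rho$ is bounded uniformly in $u\ge0$. By Markov's inequality and a union bound over $i$, some $\rho$ satisfies
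$$\mathbb E\big[D^{-1/2};\ \alpha>10^{-4}s_i\big]\le CJ^3h(s_i)\qquad\text{for all }i .$$
At level $i$ we have $\|\rho A\|\le10^3/s_i$. So a step $\alpha\le10^{-4}s_i$ has $\ell\le2000\,\alpha/s_i$. For the other steps, use $(\ell-40\log N)_+\le2N^{-20}D^{-1/2}$. ∎

### 3.3 One phase of growth

Define the cones
$$\mathcal A:=\{x>0,\ |y|\le x,\ |z|\le Nx\},\qquad\mathcal I:=\{x>0,\ |y|\le20x,\ |z|\le Nx\}.$$
A *phase* is a sequence of rounds started at a point of $\mathcal I$ of level at most $J$. We rescale so that initially $x=1$. Let $F$ be the running sum of the main $x$-displacements at level $0$. Let $Y$ be the running sum of $ar_j$ over the steps at levels $j\in[1,J]$. Rounds at these levels are called *ramp rounds*.

Put $M:=\lceil\theta^7/\Gamma\rceil\le N$. The phase ends at the first of the following events, with priority in this order.

- It **fails** if $Y\ge1/100$, if the current round becomes irregular, or if ramp round number $M+1$ or round number $N^3+1$ is about to begin.
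- It **succeeds** if $F\ge50$.
- It **stalls** if it reaches level $J+1$.

**Lemma 3.5 (Phases rarely fail).** *A phase fails with probability at most $\theta^5$. A successful phase ends in $\mathcal A$ with $x\ge50$. A phase started in $\mathcal A$ cannot stall. Before each step of a phase, $\frac12\le x\le52$.*

*Proof.* **Step 1: deterministic bounds.** We claim that as long as the phase has not failed,
$$|x-1-F|\le\tfrac18,\qquad|y|\le|y_0|+\tfrac F{10}+\tfrac1{50},\qquad|z|\le|z_0|+\tfrac{NF}4+\tfrac1{50}. \tag{3.4}$$
By induction, $\|X\|\le CN$ before each step. The terms $ae$ in (3.2) therefore have total norm at most $CN^4\Lambda^{-1/4}=o(N^{-10})$. The main displacements are bounded by (3.3) and by $Y<1/100$. This proves (3.4).

All assertions but the first follow from (3.4). For the one about stalling, note that level $J+1$ requires $y>4x$.

**Step 2: the cap of $N^3$ rounds is never reached.** Consider a regular level-$0$ round after which the level is still $0$. Its last step has $a>B$. By Lemma 3.3(b), this step must have
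$$a\sum_{v\in\mathcal W}\langle v,X\rangle_+\ge10^{-4}/N .$$
It therefore increases $F$ by at least $c/N^2$, so there are $O(N^2)$ such rounds. Every other level-$0$ round either ends the phase or is followed by a ramp round. The total number of rounds is thus $O(N^2)$.

**Step 3: $Y$ rarely becomes large.** In a ramp round, $r_j\le104/N$. By (R1) and Lemma 3.2(2), the sum of $\min(ar_j,1)$ over such a round has expectation at most $C\Gamma/\theta$. Lemma 3.2(3) forces $\Gamma\le\theta^{12}$, so $M\Gamma\le2\theta^7$. Markov's inequality gives
$$\mathbb P(Y\ge1/100)\le C\theta^6 .$$

**Step 4: every three ramp rounds give a chance to finish.** We show that, from the start of any ramp round, the phase ends before three further ramp rounds have begun with conditional probability at least $c\Gamma\theta^{-10}$. In each part below we may assume that the phase has not already ended.

*(i) Reaching a ramp with a large residual.* Consider a round at level $j$ with initial residual $r$. By Lemma 3.3(a), the residual before its $t$-th step is at most $r\Pi_t$, where
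$$\Pi_t:=\prod_{u<t}(1-\alpha_u/s_j)_+ .$$
We have $\mathbb E\Pi_t^{c_0}\le(1-c_0h(s_j))^t$. Lemma 3.1 gives $T(us_j)\le C_0u^{-c_0}h(s_j)+h(\kappa)$ for $u\ge1$. Hence, for $K\ge2$,
$$\sum_{t\ge0}\mathbb P(a_t\Pi_t>K)\le\frac{C_0}{c_0}\Big(\frac2K\Big)^{c_0}+\frac{h(\kappa)}{T(s_j)} .$$
The last term is $o(1)$ because $\kappa\ge\Lambda s_j$. Fix $K$ so that the first term is at most $\frac14$.

With probability at least $\frac12$, the round is then regular and $\sum ar_j\le(K+1)r$. Indeed, the steps before the last contribute at most $r$ by telescoping, and the last contributes at most $Kr$. Now fix
$$b:=10^{-5}/(K+1),\qquad B:=10^4/b .$$
If $r<b/N$, such a round moves $X$ by at most $10^{-3}/N$ in total. By Lemma 3.3(a), it ends at a higher level. If $j+2\le J$, then initially $r_{j+2}\ge2x/N\ge1/N$, and this residual stays above $b/N$ through two such rounds.

So, with probability at least $\frac14$, after at most two rounds the phase either stalls or begins a ramp round with residual at least $b/N$.

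*(ii) Jumping into an inner wall.* Suppose this round has a prompt jump, which happens with probability at least $c\theta$. The preceding short steps move $X$ by less than $x/(100N)$ and leave at least half of the residual. So they do not change the level. The jump changes $z$ by at least $Bb/(5N)=2000/N$. Before it, $|z|\le4x/N\le208/N$. After it, $|z|\ge1000/N$.

*(iii) The excursion.* While $|z|\ge500/N$, the level is $0$. One inner wall has residual in $[|z|/2,|z|]$, and the outer wall on the same side has residual at most $|z|$. The opposite walls are inactive. By (3.2),
$$z'=(1-k\alpha/s_0)z\quad\text{for some }k\in[\tfrac13,6],\qquad\text{so}\qquad|z'|\ge\xi(\alpha/s_0)|z| .$$
By Lemma 3.2(3), $|z|$ reaches $1000$ without leaving level $0$ with probability at least $\Gamma\theta^{-12}$.

*(iv) The outward push.* Suppose another prompt jump follows, which happens with probability at least $c\theta$. Just before it, $|z|\ge990$, so an outer wall has residual at least $400$. The jump makes $F\ge50$.

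Multiplying the four conditional probabilities proves the claim of Step 4.

**Step 5: conclusion.** Apply Step 4 at ramp rounds $1,4,7,\dots$. Ramp round $M+1$ is reached with probability at most
$$(1-c\Gamma\theta^{-10})^{\lfloor M/3\rfloor}\le\exp(-c\theta^{-3}).$$
Together with Step 3 and (R2), this bounds the failure probability by
$$C\theta^6+N^3\Lambda^{-c_0/3}+\exp(-c\theta^{-3})\le\theta^5. \qquad ∎$$

### 3.4 Almost-sure divergence

It remains to show that the rare failures cost less than the successes gain.

*Proof of Theorem 1.2.* Split the trajectory into *moves*. From a point of $\mathcal I$ of level at most $J$, a move is one phase. From any other point, it is one round. By Lemma 3.4, the trajectory almost surely never hits $0$.

**Returning to $\mathcal A$.** From any point, $\mathcal A$ is reached within three moves with probability at least $c\theta$. There are three cases.

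- *The point lies outside $\mathcal I$.* Then some outer wall has residual at least $\|X\|/3$. Suppose a prompt jump occurs. The short steps move the point by at most $\|X\|/100$, so this residual stays above $\|X\|/5$. The jump has main displacement $\Delta x\ge2a\|X\|$ with $a\ge100$. By (3.2) and (3.3), it lands in $\mathcal A$.
- *The point has level $J+1$.* Then each step multiplies $X$ by a scalar, and the round ends when that scalar is negative. The result has $x<0$, so it lies outside $\mathcal I$.
- *The move is a phase.* Then it ends in $\mathcal A$ or at level $J+1$ with probability at least $\frac12$.

**The cost of a move.** Let $V:=\log x$ on $\mathcal A$, and $V:=\log\|X\|$ elsewhere. Then $V$ differs from $\log\|X\|$ by at most $\log(2N)$.

By (R1) and Lemma 3.4, the negative part of the change in $V$ over one round has expectation at most $C\theta^{-1}\log N$.

In a phase, $x\ge\frac12$ before the last step. So $V$ decreases by at most
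$$C\log N+(\ell_{\rm last}-40\log N)_+ .$$
Summing over all steps of the phase bounds the expectation of the second term by $N^3N^{-16}/\theta=o(1)$.

**Positive drift.** Group the moves into *blocks*. A block from $\mathcal A$ is one move. A block from outside $\mathcal A$ is three moves, stopped early if a move ends in $\mathcal A$. Let
$$U:=V+R\,\mathbf 1_{\mathcal A},\qquad R:=C_1\theta^{-2}\log N\le C_1\theta^{-4},$$
where $C_1$ is a large absolute constant.

From outside $\mathcal A$, a block increases $U$ in expectation by at least
$$c\theta R-C\theta^{-1}\log N\ge1 .$$
From $\mathcal A$, Lemma 3.5 gives an expected increase of at least
$$(1-\theta^5)\log50-\theta^5(R+C\log N)-o(1)\ge1 .$$

Both estimates survive truncating the increments above at $R+4$. By (R1) and Lemma 3.4, the truncated increments and the block lengths have uniformly bounded conditional second moments, for fixed $\mu$ and $\kappa$. By the martingale strong law, $U$ almost surely grows at least linearly in the number of blocks, while the number of iterations grows at most linearly. This proves (1.2).

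For $d>3$, add a quadratic in the remaining coordinates. ∎

## 4 The plane

Here we prove Theorem 1.3. Let $S=\kappa^{1/2-\delta}$, and extend $P(\zeta)=\mathbb E\log|1-\alpha\zeta|$ to complex $\zeta$. By Lemma 3.1,
$$c\,h(1/r)\le P(-r)\le C\,h(1/r)\qquad\text{for }\kappa^{-1}\le r\le\tfrac12 . \tag{4.1}$$

### 4.1 A nearly optimal law nearly equalizes

**Lemma 4.1.** *For small $\delta$ and large $\kappa$, there is $r\in[\kappa^{-2/3},\kappa^{-1/3}]$ with the following properties, where $h:=h(1/r)$.*

1. *$\int_{1/2}^3|P(rv)|\,dv\le C\delta h$.*
2. *For each compact subset $\mathcal K$ of the open upper half-plane and each $w\in\mathcal K$,*
$$|P(rw^2)-P(-r)\operatorname{Im}w|\le C_{\mathcal K}\delta h .$$
3. *$T(1/r)\ge ch$.*

*Proof.* The function $\log|1-\alpha w^2|$ is the Poisson integral of its boundary values in the upper half-plane. Taking expectations gives
$$P(rw^2)=\frac{\operatorname{Im}w}\pi\int_{\mathbb R}\frac{P(rt^2)}{|t-w|^2}\,dt . \tag{4.2}$$
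In particular,
$$m(r):=\frac{P(-r)}{\sqrt r}=\frac1\pi\int_{\mathbb R}\frac{P(t^2)}{t^2+r}\,dt,\qquad\frac{d\log m}{d\log r}=-\frac1{\pi P(-r)}\int_{\mathbb R}\frac{P(rt^2)}{(1+t^2)^2}\,dt .$$

By (3.1), $P(rt^2)\le0$ when $rt^2\in[\kappa^{-1},1]$. For every $t$ we have $P(rt^2)\le P(-r)\max(1,t^2)$. Therefore
$$I(r):=\frac1{P(-r)}\int_{\mathbb R}\frac{|P(rt^2)|}{(1+t^2)^2}\,dt\le\pi\frac{d\log m}{d\log r}+C\big((\kappa r)^{-1/2}+r^{1/2}\big).$$
Lemma 3.1 and (4.1) give $m(\frac12)\le C$ and $m(1/\kappa)\ge c\kappa^{-\delta}$. Integrating,
$$\int_{1/\kappa}^{1/2}I(r)\,\frac{dr}r\le\pi\delta\log\kappa+C .$$
So $I(r)\le10\delta$ for some $r$ in the stated range. This proves (1).

For (2), subtract from (4.2) its value at $w=i$ multiplied by $\operatorname{Im}w$. Since $P(rt^2)$ is even in $t$, only the even part of the resulting kernel matters. That part is at most $C_{\mathcal K}(1+t^2)^{-2}$ in absolute value.

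For (3), take constants $u<1<A$. Part (2) at $w=i\sqrt u$ and Lemma 3.1 give
$$(c\sqrt u-C_u\delta)h\le P(-ur)\le uh+T(1/r)\log(2A)+CA^{-c_0}h .$$
Choose $u$ small, then $A$ large, then $\delta$ small. ∎

### 4.2 The hard function

Let $k$ be a large even integer, let $\nu>0$ be small, and put $\eta:=\nu/k$. The constants $c,C$ below do not depend on these choices. With $\chi(\varphi):=\operatorname{sign}(\sin\varphi)$, define
$$\psi(\varphi):=\frac{\sin k\varphi+\chi(\varphi)(1-\cos k\varphi)}k,\qquad f(X):=\frac\lambda2|X|^2\big(1+\eta\psi(\arg X)\big).$$
Here $X\in\mathbb C$, and $\lambda\in[r,2r]$ is chosen below.

The function $\psi$ is $C^{1,1}$, so $\nabla^2f=\lambda(I+O(\nu))$ almost everywhere. For small $\nu$, we have $f\in\mathcal F_{2,\kappa}$, with condition number at most $1.01$. Writing $\varphi=\arg X$ and $a=\alpha\lambda$, a step is
$$X'=(1-a\zeta)X,\qquad\zeta:=1+\eta\psi(\varphi)+\tfrac i2\eta\psi'(\varphi).$$

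We need two identities. The first is
$$\psi'^2=1+g,\qquad g(\varphi):=\chi(\varphi)\sin2k\varphi .$$
The function $g$ is $2k$-Lipschitz and satisfies $g(\varphi+\pi)=-g(\varphi)$.

The second is $(k\psi-\chi)^2+\psi'^2=2$. It implies that one of the four real numbers $\zeta_*=1+\eta(\pm1\pm\sqrt2)/k$ satisfies
$$|\operatorname{Re}\zeta-\zeta_*|\le\eta\psi'^2/k . \tag{4.3}$$

By Lemma 4.1(1) and Markov's inequality over $\lambda\in[r,2r]$, we can choose $\lambda$ so that
$$P(\lambda\zeta_*)\ge-C\delta h\ \text{ for all four }\zeta_*,\qquad\mathbb E\min\Big(1,\frac{\nu a}{|1-a|}\Big)\le C\sqrt\nu\,h . \tag{4.4}$$

*Proof of Theorem 1.3.* **The radius.** We claim that, for an absolute $c_1>0$ and every $\varphi$,
$$P(\lambda\zeta)\ge\big(c_1\eta(1+g(\varphi))-C\eta/k-C_\eta\delta\big)h . \tag{4.5}$$

Suppose $|\psi'|\ge\eta$. Then $\lambda\zeta=rw^2$, where $\operatorname{Im}w\ge c\eta|\psi'|$ and $w$ lies in a compact set depending only on $\eta$. Lemma 4.1(2) gives (4.5).

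Suppose $|\psi'|<\eta$. We have $a/|1-a\zeta|\le C\min(a,1)/|\operatorname{Im}\zeta|$. By (4.3), moving the real part of $\zeta$ to $\zeta_*$ therefore changes $P(\lambda\zeta)$ by at most $Ch|\psi'|/k$. Deleting the imaginary part can only decrease $P$. Now (4.4) gives (4.5), since $\eta\psi'^2\le\eta/k$.

**The angle.** Modulo $2\pi$, a step changes $\varphi$ by $\pi\mathbf 1_{a>1}+O(\eta a/|1-a|)$. Let $\tau:=\mathbb P(a>1)$. Lemma 4.1(3) gives $\tau\ge ch$. By (4.4),
$$\mathbb E\big[g(\varphi')-g(\varphi)\big]=-2\tau g(\varphi)+O(\sqrt\nu\,h).$$

**Combining the two.** Put
$$\Phi(X):=\log|X|+\frac{c_1\eta h}{2\tau}\,g(\arg X).$$
The terms in $g(\varphi)$ cancel, and
$$\mathbb E\big[\Phi(X')-\Phi(X)\big]\ge\big(c_1\eta-C\eta\sqrt\nu-C\eta/k-C_\eta\delta\big)h .$$
Choose $\nu$ small, then $k$ large, then $\delta$ small. The right side is then at least $c_1\eta h/2$ at every $X\neq0$.

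Finally, (4.3) gives $|1-a\zeta|\ge\frac12\min_{\zeta_*}|1-a\zeta_*|$. By (4.4), the increments of $\Phi$ are thus bounded in absolute value by one integrable function of $\alpha$. Split each increment according to whether that function exceeds a large constant. The martingale strong law applies to the bounded parts. The ordinary strong law shows that the remaining parts have arbitrarily small average.

Hence $\liminf_n\Phi(X_n)/n>0$ almost surely, which proves (1.2). ∎

## 5 Conclusion and future work

For i.i.d. nonnegative stepsizes, the optimal exponent of $\kappa$ is $\frac12$ in dimension one, strictly larger in dimension two, and $1$ in every higher dimension. Three questions remain.

- What is the exponent in the plane? We do not know whether it is less than $1$.
- What is the true order of $S_3(\kappa)$? We have no construction matching the subpolynomial bound of Theorem 1.2.
- Does Theorem 1.3 hold for arbitrary dependent random schedules? Our proof uses independence to prevent the schedule from synchronizing with the angle of the iterate.

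## Appendix A Proof of Lemma 3.2

**Many scales with similar growth.** Put $L:=\log\kappa$, $w:=\log Q$, and $G(u):=\log H(e^u)$. The right derivative of $G$ is
$$G'(u)=T(e^u)/h(e^u)\in[0,1].$$
By Lemma 3.1, $G(L)-G(0)\ge\varepsilon L-C$.

Let $\sigma(u):=(G(u+w)-G(u))/w$. Call $u\in[Q,L-Q]$ *good* if both $G'(u)$ and $\sigma(u)$ are at least $\varepsilon/10$.

The points with $G'<\varepsilon/10$ contribute at most $\varepsilon L/10$ to $\int G'$. Within any interval of length $w$, the points with $\sigma<\varepsilon/10$ contribute at most $\varepsilon w/10$, as one sees by starting from their infimum. Since $G'\le1$, the good set has measure at least $\varepsilon L/2$. On this set, Lemma 3.1 gives $\sigma(u)\le1-c_0/2$.

Fix $\beta:=c_0/(2000B)$. Sort the good points into $O(\log(1/\varepsilon))$ classes, within each of which $\sigma(u)$ varies by a factor of at most $1+\beta$. Because $L=Q^4$, some class contains at least $17Q+2$ points
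$$\bar u<u_1<u_2<\cdots$$
spaced at least $2Q$ apart. Their values of $\sigma(\cdot)$ lie in $[\sigma,(1+\beta)\sigma]$ for some $\sigma\in[\varepsilon/10,\,1-c_0/2]$. Set $s_j:=e^{u_j}/B$ for $j\ge1$.

**The scale of the walls.** Let $\sigma':=(1-\beta)\sigma$, and let $u_0$ minimize $G(u)-\sigma'u$ over $[\bar u,\bar u+w]$. The function $G$ is nondecreasing, and $G(\bar u+w)\ge G(\bar u)+\sigma w$. So $u_0$ is also a minimizer over $[\bar u,\bar u+(1+\beta)w]$. Thus
$$G(u_0+v)\ge G(u_0)+\sigma'v\qquad\text{for }0\le v\le\beta w .$$
With $s_0:=e^{u_0}/B$ and $K_0:=Q^\beta$, it follows that
$$H(ts_0)\ge t^{\sigma'}H(s_0)/B\qquad\text{for }1\le t\le K_0 . \tag{A.1}$$

The scales have the required range and separation. Also $G'(u_i)\ge\varepsilon/20$ for every $i\ge0$. Since $h(Bs_i)\ge h(s_i)/B$, property (1) follows.

**A moment inequality.** Put $q:=(1+4\beta)\sigma$ and $p:=1-q\ge c_0/4$. Define
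$$\bar\xi:=\min(\xi,K_0),\qquad\phi(a):=\min(a,a^p,K_0^p).$$
Considering $a\le6$ and $a>6$ separately gives
$$\bar\xi(a)^p\ge1+\phi(a)/6-7\min(a,1).$$
The function $\phi$ is concave, with $-\phi''(t)=pq\,t^{-1-q}$ on $(1,K_0)$. Hence
$$\phi(a)\ge pq\int_1^{K_0}\min(a,t)\,t^{-1-q}\,dt .$$
Now $q-\sigma'=5\beta\sigma$ and $K_0^{5\beta\sigma}\to\infty$. By (A.1),
$$\mathbb E\phi(\alpha/s_0)\ge\frac{pq}B\,h(s_0)\,\frac{1-K_0^{-5\beta\sigma}}{5\beta\sigma}\ge\frac{p}{10B\beta}\,h(s_0)\ge42\,h(s_0).$$
Therefore $\mathbb E\,\bar\xi(\alpha/s_0)^p\ge1$.

**The choice of $N$.** Let $\Pi_n:=\prod_{t<n}\bar\xi(\alpha_t/s_0)$, so that $\Pi_n^p$ is a submartingale. Stop it at the first time $\tau$ at which $\Pi_\tau<\frac12$ or $\Pi_\tau\ge Q^{1-\beta}$. This time is almost surely finite by property (1), and the stopped product never exceeds $Q$. Optional stopping gives
$$\mathbb E\big[\Pi_\tau^p;\ \Pi_\tau\ge Q^{1-\beta}\big]\ge1-2^{-p}.$$
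Splitting into dyadic ranges yields a power of two $N\in[Q^{1-\beta}/2,\,Q]$ with
$$\mathbb P(\Pi_\tau\ge N)\ge\frac{cN^{-p}}{\log Q}. \tag{A.2}$$

Set $\Gamma:=BQ^{(1+\beta)\sigma}/N$. For $j\ge1$,
$$H(Ns_j)\le H(Qe^{u_j})\le Q^{(1+\beta)\sigma}H(Bs_j)\le BQ^{(1+\beta)\sigma}H(s_j).$$
This is property (2).

Since $(1-\beta)q-(1+\beta)\sigma\ge\beta\sigma$, the right side of (A.2) is at least $c\,\Gamma Q^{\beta\sigma}/\log Q$. Finally,
$$Q^{\beta\sigma}\ge(\log\log\kappa)^{\beta C_*/40}.$$
Both $\log Q$ and $\theta^{-1}$ are at most $\log\log\kappa$. So $C_*:=600/\beta$ makes the probability in (A.2) at least $\Gamma\theta^{-12}$. As $\xi\ge\bar\xi$, property (3) follows. ∎
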